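# A short proof of the proximity theorem for second degree steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the predictor-corrector step for linear programming that Villas-Bôas and Perin use to postpone the choice of the penalty parameter. Their main convergence theorem states that a full step from a strictly feasible point preserves a Euclidean neighborhood of the central path, under an explicit inequality between the radius and the reduction of the parameter. We prove this theorem, with the same hypothesis and constants, from one estimate that needs only Pythagoras' theorem and the Cauchy-Schwarz inequality. The argument also gives a cubic error bound and the positivity of the new iterate. An example shows that the companion statement for the wide neighborhood, as given in the report version of their paper, is false.

**Resumo.** Consideramos o passo preditor-corretor de Villas-Bôas e Perin para programação linear. Damos uma demonstração curta do seu teorema sobre a vizinhança euclidiana da trajetória central, com a mesma hipótese e as mesmas constantes. Um exemplo mostra que o enunciado análogo para a vizinhança larga, tal como aparece no relatório técnico, é falso.

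## 1. Introduction

A primal-dual method for linear programming can use each matrix factorization twice: first for a Newton step, and then for a correction of the quadratic term that this step leaves behind. The best known example is the method of Mehrotra [5]. Villas-Bôas and Perin [11] aim both solves at the same penalty parameter. The new iterate is then a polynomial in that parameter and the steplength, and both can be chosen afterwards by optimization. Related ways of optimizing the parameters appear in Yang [12] and Santos et al. [9].

The convergence of this scheme in the Euclidean neighborhood rests on Theorem 7 of [11], which we take as the main theorem of that paper. Of its other two convergence theorems, Theorem 3 is quoted from Monteiro and Adler [7], and Theorem 9 is false, as we show below. All our references to [11] are to the report version; we have not examined the journal version.

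The only proof of Theorem 7 known to us is the original one. It writes the error after the step as a difference $\Delta x\Delta z-\delta x\delta z$ and bounds the two products separately. This takes three lemmas. The first is the inequality $\|pq\|\le\|p+q\|^2/\sqrt8$ for $p^Tq\ge0$ (see [6]), obtained by separating the positive and negative components of $pq$. The other two apply it to each product. The hypothesis of the theorem is built from the sum of these bounds, so that route depends on the sharp constant $1/\sqrt8$.

In this work we subtract before estimating. The second order terms cancel, and what remains is small enough for $|ab|\le(a^2+b^2)/2$ to suffice. The sharp inequality, its separation of signs and the bound on $\Delta x\Delta z$ all disappear. One short lemma replaces the three, and its bound is cubic where the original one is quadratic.

The ingredients are classical. The scaling and the use of orthogonality go back to Kojima et al. [4] and Monteiro and Adler [7]. Tapia et al. [10] interpret the corrected step as a composite Newton step, for which third order accuracy is a known phenomenon; see also Carpenter et al. [1]. Gonzaga and Tapia [3] analyze a corrector that reuses the matrix of the predictor. We claim none of these ideas. Our contribution is to show that the cancellation makes the elementary bounds sufficient over the whole parameter range of [11].

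Sections 2, 3 and 4 recall the step, the neighborhood and the algorithm. Section 5 contains the proof (Lemma 2 and Theorem 3), followed by the iteration bound and the counterexample. Section 6 treats the self-dual framework.

## 2. Second degree steps in a primal-dual context

Let $A$ be an $m\times n$ matrix of full row rank. The strictly feasible points of the problem $\min\{c^Tx: Ax=b,\ x\ge0\}$ and its dual form the set

$$\mathcal F=\{(x,y,z): Ax=b,\ A^Ty+z=c,\ x>0,\ z>0\}.$$

Products, quotients, square roots and inequalities of vectors are componentwise. We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm, and we use $\|u\|\le\|u\|_1$ freely.

Fix $w=(x,y,z)\in\mathcal F$ and a target $\hat\mu>0$. The Newton step $\delta w$ and the second degree step $\Delta w=\Delta w(\hat\mu)$ are the solutions of

$$A\delta x=0,\qquad A^T\delta y+\delta z=0,\qquad z\,\delta x+x\,\delta z=\hat\mu e-xz, \tag{1}$$

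$$A\Delta x=0,\qquad A^T\Delta y+\Delta z=0,\qquad z\,\Delta x+x\,\Delta z=\hat\mu e-xz-\delta x\delta z. \tag{2}$$

The full step leads to $\hat w=(\hat x,\hat y,\hat z)=w+\Delta w$. By (2), this point satisfies the linear equations of $\mathcal F$, and

$$\hat x\hat z-\hat\mu e=\Delta x\Delta z-\delta x\delta z. \tag{3}$$

**Lemma 1.** *Each of $\delta x,\Delta x$ is orthogonal to each of $\delta z,\Delta z$. The gap after a full step is $\hat x^T\hat z=n\hat\mu$.*

**Proof.** The first two vectors lie in the kernel of $A$ and the last two in the range of $A^T$. For the gap, add up the components of (3). ∎

## 3. Neighborhoods of the central path

The central path consists of the points of $\mathcal F$ with $xz=\mu e$ for some $\mu>0$. For $0\le\theta<1$ and $\mu>0$ we put

$$\mathcal N(\theta,\mu)=\{(x,y,z)\in\mathcal F:\ \|xz-\mu e\|\le\theta\mu\}.$$

Every point of this set satisfies

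$$(1-\theta)\mu e\le xz\le(1+\theta)\mu e. \tag{4}$$

We index the neighborhood by its radius $\theta$, as Theorem 7 of [11] does. (The symbol $\mathcal N_2(\beta)$ of [11] has radius $1-\beta$ in section 4 of that paper and radius $\beta$ in section 7.) The wide neighborhood asks only that $xz\ge\theta\mu e$.

## 4. Algorithm

We state the scheme of [11] for second degree steps and radius $1/4$, making explicit the accuracy required in its minimization step.

**Step 0.** Take $\varepsilon>0$, $\mu_0>0$ and $w_0\in\mathcal N(\frac14,\mu_0)$. Set $k=0$.

**Step 1.** Stop if the gap $g_k=x_k^Tz_k$ is at most $\varepsilon$.

**Step 2.** From (1) and (2), compute the coefficients of the quadratic function $\hat\mu\mapsto\Delta w_k(\hat\mu)$.

**Step 3.** Over $\alpha\in(0,1]$ and $\hat\mu>0$, approximately minimize the gap of $w_k+\alpha\Delta w_k(\hat\mu)$, subject to this point lying in $\mathcal N(\frac14,\hat\mu)$. Accept any feasible pair whose gap is at most $\left(1-\frac1{5\sqrt n}\right)g_k$.

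**Step 4.** Call the accepted point $w_{k+1}$, set $\mu_{k+1}=\hat\mu$, increase $k$ and return to step 1.

Theorem 4 below shows that step 3 always has an acceptable pair.

## 5. Convergence results

Everything follows from one estimate.

**Lemma 2.** *Let $w\in\mathcal F$ and $\hat\mu>0$. Suppose that $xz\ge\lambda e$ and $\|\hat\mu e-xz\|\le t\lambda$, where $\lambda>0$. Then*

$$\|\hat x\hat z-\hat\mu e\|_1\le\left(\frac{t^3}{2}+\frac{t^4}{8}\right)\lambda .$$

*If in addition $t\le\sqrt2$ and $\hat x\hat z>0$, then $\hat w\in\mathcal F$.*

**Proof.** With $d=\sqrt{z/x}$, scale the Newton step and its correction:

$$p=d\,\delta x,\qquad q=\delta z/d,\qquad p'=d\,(\Delta x-\delta x),\qquad q'=(\Delta z-\delta z)/d .$$

System (1) and the difference of (2) and (1) give

$$p+q=\frac{\hat\mu e-xz}{\sqrt{xz}},\qquad p'+q'=-\frac{pq}{\sqrt{xz}} .$$

Let $\rho$ and $\rho'$ be the Euclidean lengths of $(p,q)$ and $(p',q')$ in $\mathbb R^{2n}$. By Lemma 1, $p\perp q$ and $p'\perp q'$. Pythagoras' theorem and $|p_iq_i|\le(p_i^2+q_i^2)/2$ give in turn

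$$\rho=\|p+q\|\le t\sqrt\lambda,\qquad \|pq\|\le\frac{\rho^2}2\le\frac{t^2\lambda}2,\qquad \rho'=\|p'+q'\|\le\frac{t^2\sqrt\lambda}2 .$$

The right side of (3) is $(p+p')(q+q')-pq$, in which $pq$ cancels. By the Cauchy-Schwarz inequality in $\mathbb R^{2n}$,

$$\|\hat x\hat z-\hat\mu e\|_1=\|(pq'+qp')+p'q'\|_1\le\rho\rho'+\frac{\rho'^2}{2}\le\left(\frac{t^3}{2}+\frac{t^4}{8}\right)\lambda .$$

For the last claim, $t\le\sqrt2$ gives $pq\le\lambda e\le xz$. Hence by (2), $z\hat x+x\hat z=xz-pq+\hat\mu e>0$. So $\hat x_i$ and $\hat z_i$ are not both negative, and if their product is positive then both are positive. ∎

The next statement is Theorem 7 of [11], with its implicit parameter ranges written out and with strict feasibility added to the conclusion.

**Theorem 3.** *Let $\theta,\tau\in[0,1)$ satisfy*

$$\frac{1}{\sqrt8(1-\theta)}\left(\theta+\sqrt n\tau+\frac{(\theta+\sqrt n\tau)^2}{\sqrt8(1-\theta)}\right)^2+\frac{(\theta+\sqrt n\tau)^2}{\sqrt8(1-\theta)}\le\theta(1-\tau). \tag{5}$$

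*Let $w\in\mathcal F$ and $\mu>0$. If $\|xz-\mu e\|\le\theta\mu$ and $\hat\mu=(1-\tau)\mu$, then $\|\hat x\hat z-\hat\mu e\|\le\theta\hat\mu$ and $\hat w\in\mathcal F$.*

**Proof.** By (4) and the triangle inequality, Lemma 2 applies with

$$\lambda=(1-\theta)\mu,\qquad t=\frac{\theta+\sqrt n\tau}{1-\theta}.$$

Divided by $1-\theta$, condition (5) reads

$$\frac{t^2}{\sqrt2}+\frac{t^3}{4}+\frac{t^4}{8\sqrt8}\le\frac{\theta\hat\mu}{\lambda}.$$

The right side is at most $\theta/(1-\theta)\le t$, so the first term alone forces $t\le\sqrt2$. Comparing term by term,

$$\|\hat x\hat z-\hat\mu e\|\le\left(\frac{t^3}2+\frac{t^4}8\right)\lambda\le\left(\frac{t^2}{\sqrt2}+\frac{t^3}4\right)\lambda\le\theta\hat\mu .$$

In particular $\hat x\hat z\ge(1-\theta)\hat\mu e>0$, and Lemma 2 gives $\hat w\in\mathcal F$. ∎

This completes the proof of the main theorem. Note that for $\theta=\frac14$ and $\sqrt n\tau=\frac15$, the values used in [11], Lemma 2 bounds the error by $0.094\mu$, while the original bound is about $0.236\mu$.

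This margin lets us prove the iteration bound with the same reduction formula for every $n$. It also covers damped steps, after which $g_k$ may differ from $n\mu_k$.

**Theorem 4.** *In the algorithm of section 4, the pair $\alpha=1$, $\hat\mu=\left(1-\frac1{5\sqrt n}\right)g_k/n$ is always acceptable in step 3. If $g_0>\varepsilon$, the algorithm stops after at most $\lceil5\sqrt n\ln(g_0/\varepsilon)\rceil$ iterations.*

**Proof.** Let $w\in\mathcal N(\frac14,\mu)$ be the current point and put $\bar\mu=x^Tz/n$. By (4), $\frac34\mu\le\bar\mu\le\frac54\mu$, and so $\hat\mu\ge\frac45\bar\mu\ge\frac35\mu$. Since $\bar\mu e$ is the multiple of $e$ nearest to $xz$,

$$\|xz-\hat\mu e\|\le\|xz-\bar\mu e\|+\frac{\bar\mu}5\le\frac\mu4+\frac\mu4 .$$

Lemma 2 with $\lambda=\frac34\mu$ and $t=\frac23$ gives

$$\|\hat x\hat z-\hat\mu e\|\le\frac7{54}\mu<\frac3{20}\mu\le\frac{\hat\mu}4,$$

and then also $\hat w\in\mathcal F$. By Lemma 1 the new gap is $n\hat\mu$, so the pair is acceptable. Whichever acceptable pairs are chosen, $g_k\le g_0\exp\left(-k/(5\sqrt n)\right)$. ∎

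When $\ln(g_0/\varepsilon)=\mathcal O(L)$, with $L$ the input length, this is the bound $\mathcal O(\sqrt nL)$ of [11].

We now turn to the wide neighborhood. Theorem 9 of [11] asserts that $xz\ge\theta\mu e$ and $\hat\mu=(1-\tau)\mu$ imply $\hat x\hat z\ge\theta\hat\mu e$ whenever

$$-\frac1\theta\left(\theta+\tau\sqrt n+\frac{(\theta+\tau)^2}{4\theta}\right)^2+\frac{(\theta+\tau)^2}{4\theta}+(1-\tau)\ge\theta(1-\tau). \tag{6}$$

Its proof uses $\|xz-\mu e\|\le\theta\mu$, which does not follow from $xz\ge\theta\mu e$. The statement fails even when $\mu=x^Tz/n$.

**Theorem 5.** *For each $n\ge3$ there are a linear program and a point $w\in\mathcal F$ with $xz\ge\frac15\mu e$, where $\mu=x^Tz/n$, such that the full step with $\hat\mu=(1-\tau)\mu$ gives $\hat x_1\hat z_1<0$ for every $\tau\in[0,\frac15]$.*

**Proof.** Take $A=(1,2,0,\dots,0)$, $b=3$, $c=e$, and

$$x=(1,1,\xi,\dots,\xi),\qquad y=0,\qquad z=e,\qquad \xi=\frac{5n-2}{n-2}.$$

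Then $\mu=5$ and $xz\ge e$. In (1) and (2) the first two coordinates are independent of the others. For a right-hand side $(r_1,r_2)$, the $x$ and $z$ parts of the solution in these coordinates are

$$\frac{2r_1-r_2}{5}\,(2,-1)\qquad\text{and}\qquad\frac{r_1+2r_2}{5}\,(1,2).$$

In (1) the right-hand side is $(h,h)$, with $h=\hat\mu-1\ge3$. Thus $\delta x\delta z$ begins with $(\gamma,-\gamma)$, where $\gamma=6h^2/25$. In (2) the right-hand side is therefore $(h-\gamma,h+\gamma)$, and

$$\hat x_1=1+\frac{2(h-3\gamma)}5=1-\frac{2h(18h-25)}{125}\le-\frac{49}{125},\qquad \hat z_1=1+\frac{3h+\gamma}5>0 .\qquad∎$$

Note that (6) holds for $n=3$ with the values $\theta=\frac15$, $\tau=\frac1{30}$ proposed in [11]. The large parenthesis equals $\frac15+\frac{\sqrt3}{30}+\frac{49}{720}<\frac13$, so the left side exceeds $\frac{29}{30}-\frac59>\frac15$. Hence Theorem 9 of [11] is false as stated.

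The example concerns a single full step, and we claim no complexity bound for the wide neighborhood. Cartis [2] shows that correctors of this kind can prevent convergence, and Salahi et al. [8] give safeguarded Mehrotra-type methods that are polynomial.

## 6. Self-dual framework

To obtain a starting point, [11] uses a bounded-variable form of the embedding of Ye, Todd and Mizuno [13]. Its constraints can be written $s=Mu+f$ with $M$ skew-symmetric. For each index $j$, either $u_j$ is free and $s_j=0$, or $u_j,s_j\ge0$ form a complementary pair.

A direction that preserves the linear equations has $d_s=Md_u$, and $d_s$ vanishes at the free indices. The sum of $(d_u)_j(d_s)_j$ over the complementary pairs is therefore $d_u^TMd_u=0$. This applies to the Newton step, to the second degree step and to their difference, which are the only orthogonality relations we used. So Lemma 2 and Theorem 3 hold for solutions of the step equations of the embedding, with $n$ the number of complementary pairs.

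## 7. Conclusions

The corrector is designed to remove the term $\delta x\delta z$, and the analysis becomes shorter when it uses this fact. After the cancellation, elementary bounds prove the Euclidean proximity theorem of [11] under its original hypothesis, together with strict feasibility. They also give the $\mathcal O(\sqrt n\log(g_0/\varepsilon))$ iteration bound for radius $1/4$. The one-sided condition $xz\ge\frac15\mu e$ is not enough to keep a full step feasible.
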